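# Lasso Contrasts in Well-Conditioned Fixed Designs Are Nearly Normal up to Boundedly Many Signs

Claude

*Autonomous unpublished manuscript*

We study the sampling distribution of the Lasso in a linear model with a nonrandom design, Gaussian errors and any number of regressors. The design is assumed to be well conditioned. When there are more regressors than observations, we require this only on sparse vectors, and assume that the set of nearly selected variables is correspondingly small with high probability. We show that every linear contrast of the Lasso becomes approximately normal after a correction involving at most $m$ of its signs, that is, coordinates of its subgradient. The number $m$ depends only on the conditioning of the design and of the errors, and on the required accuracy. No incoherence or lower bound on the nonzero coefficients is needed, and in the full-rank case no sparsity is needed either. When no single variable is influential, we obtain a central limit theorem for contrasts and a Knight–Fu law with modified parameters for blocks of coefficients. With known error variance and an additional stability condition, a perturbation bootstrap then gives consistent standard errors. An example shows that the thresholded bootstrap and the sandwich formula can both fail in this setting.

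KEY WORDS: Bootstrap variance estimation; Central limit theorem; Fixed design; High-dimensional regression; Influence.

## 1. INTRODUCTION

Suppose that the response vector follows the linear model

$$y=X\beta+\epsilon, \tag{1.1}$$

where $X$ is a nonrandom $n\times p$ matrix with columns $x_1,\dots,x_p$. For a nonrandom $\lambda>0$, the Lasso estimator (Tibshirani 1996) is

$$\hat\beta=\operatorname*{argmin}_{u\in\mathbb R^p}\ \tfrac12\|y-Xu\|^2+\lambda\|u\|_1. \tag{1.2}$$

We scale the columns to have norms of order one, so that the usual factor $n^{1/2}$ is absorbed into $\beta$ and $\hat\beta$. With $r=y-X\hat\beta$, the optimality conditions for (1.2) are

$$X'r=\lambda s,\qquad |s_k|\le1,\qquad s_k=\operatorname{sgn}(\hat\beta_k)\ \text{ if }\hat\beta_k\ne0. \tag{1.3}$$

We call $s_1,\dots,s_p$ the *signs* of the Lasso.

For fixed $p$, Knight and Fu (2000) found the limit law of $\hat\beta-\beta$. Chatterjee and Lahiri (2010, 2011) traced the failure of the residual bootstrap to its inability to reproduce the signs of the coefficients. They repaired it by thresholding, and obtained consistent estimates of the distribution and of the variance. The repair relies on every coefficient being either zero or much larger than its standard error. If many coefficients are comparable to their standard errors, their signs cannot be recovered. It then becomes important to know how many signs actually affect the distribution of a given coefficient.

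The main result of this article is that only a bounded number do, apart from a normal term. Assume Gaussian errors and the conditioning assumptions of Section 2.2. Theorem 1 shows that for every unit vector $a$,

$$a'\hat\beta=\xi-\lambda\sum_{k\in N}\theta_ks_k, \tag{1.4}$$

where $\xi$ is within any prescribed distance of a normal law. The set $N$ and the weights $\theta_k$ are nonrandom, and the bound on $|N|$ does not depend on $n$, $p$, $\beta$ or $\lambda$. In particular, (1.4) holds for every coefficient, every $\beta\in\mathbb R^p$ and every full-rank design whose singular values are bounded away from zero and infinity. The regressors may be correlated in any pattern compatible with these bounds.

We give three consequences. First, if the other coefficients are centered Gaussian random effects, the correction removes the bias of a coefficient of the order of its standard error (Corollary 1). Second, when no single variable is influential, contrasts are asymptotically normal and blocks of coefficients follow a Knight–Fu law with modified parameters (Theorem 2). Third, with known error variance and a stability condition, a bootstrap consistently estimates the variances in these laws (Theorem 3). The last result extends the solution of the standard error problem by Chatterjee and Lahiri (2011) to models with arbitrarily many small coefficients.

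Several lines of earlier work are related. For fixed designs, Zhou (2014) and Ewald and Schneider (2020) give exact descriptions of the law of $\hat\beta$, which involve all $p$ signs. The debiased estimators of Zhang and Zhang (2014) and van de Geer et al. (2014) are asymptotically normal when $\beta$ has $o(n^{1/2}/\log p)$ nonzero components. Beyond that range, the available distribution theory draws on randomness in the design. Gaussian designs are treated by Bayati and Montanari (2012), Javanmard and Montanari (2014), Celentano, Montanari, and Wei (2023) and Bellec and Zhang (2023). Han and Shen (2023) allow independent entries, and Li and Sur (2023) allow rotationally invariant designs. Dudeja, Sen, and Lu (2022) study averages over coordinates for randomly signed designs with generic singular vectors and independent random coefficients. Here the errors are the only source of randomness, as in the residual bootstrap, and the conclusion holds for each contrast. We know of no earlier result of the form (1.4). El Karoui and Purdom (2018) document the difficulties of the usual bootstraps in high dimension.

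The proof uses ideas from several sources. We use Stein's method in the form developed by S. Chatterjee (2009). The reduction to boundedly many variables is in the spirit of Friedgut (1998), and Theorem 2 resembles the low-influence principle of Mossel, O'Donnell, and Oleszkiewicz (2010). Those results concern independent inputs, whereas the selection indicators of the Lasso are dependent. The set $N$ is found by an energy increment argument of the type described by Tao (2006). Our smoothing of the selected model is related to the ridge approximations of Tibshirani (1996) and Fan and Li (2001).

Section 2 formulates the correction and the assumptions. Section 3 states the distributional results, and Section 4 treats variance estimation. Section 5 works out an example. Section 6 contains the proofs.

## 2. FORMULATION OF THE SIGN CORRECTION

### 2.1 Background and Motivation

If $X$ has full column rank, (1.3) shows that

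$$a'\hat\beta+\lambda a'(X'X)^{-1}s$$

is the least-squares estimator of $a'\beta$. It is therefore exactly normal under Gaussian errors. This correction generally involves all $p$ signs, and it does not exist when $p>n$.

Now consider a correction that uses only the signs in a set $N$. For suitable weights, the gradient of the corrected statistic with respect to $y$ is that of least squares in the selected model enlarged by $N$. A function of a Gaussian vector is nearly normal if the inner product of its gradients at two correlated copies of the data is nearly nonrandom. We therefore look for a small set $N$ such that these inner products are insensitive to the selection of the remaining variables. The selected model itself is allowed to be highly variable.

### 2.2 Assumptions and Notation

Let $K\ge1$ be a constant and $q$ a positive integer. We use two conditions.

**(C.1)** For every $u$ with at most $3q$ nonzero components,
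$$K^{-1}\|u\|\le\|Xu\|\le K\|u\|.$$
Moreover, (1.2) has a unique solution for every $y$.

**(C.2)** $\epsilon\sim\mathcal N(0,\Omega)$, and the eigenvalues of $\Omega$ lie in $[K^{-2},K^2]$.

Define the selected and the nearly selected sets by

$$S=\{k:\hat\beta_k\neq0\},\qquad A=\{k:|x_k'r|>\lambda-1/K\}.$$

Then $S\subset A$. Put

$$G=\{y:|A|\le q\},\qquad \pi=\mathbf P(y\notin G).$$

The results require $q$ to be large and $\pi$ to be small.

*Remark 1.* If $X$ has full column rank and singular values in $[K^{-1},K]$, then (C.1) holds for every $q$. Taking $q\ge p$ gives $\pi=0$, so nothing is assumed about $\beta$ or $\lambda$.

When $p>n$, uniqueness holds for columns in general position (Tibshirani 2013), and $G$ follows from the usual prediction bounds. Indeed, suppose that $\lambda\ge4/K$ and $\|X'\epsilon\|_\infty\le\lambda/4$. Every $k\in A$ then satisfies $|x_k'X(\hat\beta-\beta)|>\lambda/2$. By (C.1), it follows that $y\in G$ whenever

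$$\|X(\hat\beta-\beta)\|^2\le q\lambda^2/(4K^2).$$

Under a restricted eigenvalue condition, with $\lambda$ a large multiple of $(\log p)^{1/2}$, this holds with high probability if $\beta$ has at most a small multiple of $q$ nonzero components (Bickel, Ritov, and Tsybakov 2009).

Let $a\in\mathbb R^p$ be a unit vector, let $N$ be a nonrandom index set with $|N|\le q$, and put $T=S\cup N$. On $G$, define

$$d_N(a)=(X_T'X_T)^{-1}a_T,\qquad z_N(a)=X_T\,d_N(a). \tag{2.1}$$

We pad $d_N(a)$ with zeros outside $T$, and write $\hat\theta_N(a)$ for its restriction to $N$, again padded with zeros. Outside $G$, all three vectors are set to zero. By (C.1),

$$\|z_N(a)\|\le K,\qquad \|d_N(a)\|\le K^2.$$

The vector $z=z_N(a)$ gives the least-squares estimate $z'y$ of the contrast in model $T$. Thus $z'\Omega z$ is the textbook variance that ignores selection, which we call the *sandwich variance*.

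We write $e_j$ for the coordinate vectors, $\mathcal L$ for the law of a random vector, $\varrho$ for the Prohorov metric and $\mathrm{TV}$ for total variation distance.

## 3. THE DISTRIBUTION OF THE LASSO ESTIMATOR

### 3.1 Normal Approximation After a Bounded Correction

**Theorem 1 (Bounded Sign Correction).** *For every $K\ge1$ and $\eta>0$, there is an integer $m=m(K,\eta)$ with the following property. Suppose that (C.1) and (C.2) hold, with $q\ge m$ and $\pi\le1/m$. Then for every unit vector $a$ there are a nonrandom set $N$ with $|N|\le m$, a nonrandom vector $\theta$ supported on $N$ with $\|\theta\|\le K^2$, and numbers $\mu$ and $\tau\ge0$, such that the following hold.*

*(i) The statistic $\xi=a'\hat\beta+\lambda\theta's$ satisfies*

$$\varrho\big(\mathcal L(\xi),\mathcal N(\mu,\tau^2)\big)\le\eta.$$

*(ii) With $z=z_N(a)$,*

$$\mathbf E\|\hat\theta_N(a)-\theta\|^2\le\eta,\qquad \mathbf{Var}(z'\Omega z)\le\eta,\qquad \tau^2\le\mathbf E(z'\Omega z)+\eta.$$

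*(iii) If $a=e_j$, then $j\in N$, $\tau\ge1/(2K^2)$, and (i) also holds in total variation.*

Thus the signs outside $N$, however numerous and however unstable, contribute only to the normal term. Part (ii) shows that, given $N$, the weights can be read off from the data. It also shows that the sandwich variance in the enlarged model is nearly nonrandom and nearly conservative.

The center $\mu$ need not equal $a'\beta$, because the omitted signs contribute a nonrandom bias. This bias disappears when the other coefficients are centered Gaussian random effects. Their variances may be unequal, and any of them may be zero.

**Corollary 1 (Debiasing With Boundedly Many Signs).** *Fix $j$. Suppose that the $\beta_k$, $k\ne j$, are independent $\mathcal N(0,\sigma_k^2)$ variables, independent of the centered Gaussian vector $\epsilon$. Assume (C.1), and assume that the covariance matrix of $y$ has eigenvalues in $[K^{-2},K^2]$. Compute $\pi$ under $\beta_j=0$.*

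*For every $\eta>0$ there is an $m=m(K,\eta)$ such that, if $q\ge m$ and $\pi\le1/m$, then some nonrandom $\theta$ with at most $m$ nonzero components and some $\tau>0$ satisfy*

$$\sup_{|\beta_j|\le K}\ \sup_{t\in\mathbb R}\ \Big|\mathbf P\big(\hat\beta_j+\theta'X'r-\beta_j\le t\big)-\Phi(t/\tau)\Big|\le\eta.$$

*Remark 2.* Theorem 1 describes the structure of the distribution and is not by itself an inference procedure. The set $N$ depends on the unknown law of $y$. The bound on $m$ given by our proof grows like a tower of exponentials in $1/\eta$, and we do not know the best bound. Gaussianity is used throughout the proof, so the error assumption is stronger than that of the fixed-dimensional theory.

### 3.2 Contrasts Without Influential Variables

We next give a condition under which $N$ can be specified in advance. For a nonrandom set $J$, define the *maximal influence*

$$\mathcal I(a,J)=\max_{1\le k\le p}\ \mathbf P(k\in A)\ \mathbf E\Big[\big\{a_k-x_k'z_J(a)\big\}^2\,\mathbf 1_G\Big]. \tag{3.1}$$

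Up to a factor $K$, the quantity $|a_k-x_k'z_J(a)|$ is the change in $z_J(a)$ caused by adding variable $k$ to the model. A variable therefore has small influence if it is nearly always selected, or is rarely close to selection, or has little effect on the contrast. A sufficient condition for $\mathcal I(a,J)\to0$ is that the observable quantity $\max_k|a_k-x_k'z_J(a)|$ tend to zero in probability.

In the rest of the article, limits are taken along sequences of models in which $K$ is fixed and everything else may vary.

**Theorem 2 (Low-Influence Limit Laws).** *Suppose that (C.1) and (C.2) hold, with $q\to\infty$ and $\pi\to0$.*

*(i) If $\|a\|=1$ and $\mathcal I(a,\emptyset)\to0$, then there are nonrandom $\mu$ and $\tau$ such that*

$$\varrho\big(\mathcal L(a'\hat\beta),\mathcal N(\mu,\tau^2)\big)\to0.$$

*(ii) Let $|J|$ be fixed, and suppose that $\max_{j\in J}\mathcal I(e_j,J)\to0$. Let $\hat\Theta$ be the $J\times J$ block of $(X_T'X_T)^{-1}$, where $T=S\cup J$. Then there are nonrandom $\Theta$, $\mu$ and $\Sigma$ such that $\hat\Theta-\Theta\to0$ in probability and*

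$$\varrho\big(\mathcal L(\hat\beta_J+\lambda\Theta s_J),\mathcal N(\mu,\Sigma)\big)\to0.$$

*Moreover, the Prohorov distance between the laws of $\hat\beta_J$ and of*

$$\operatorname*{argmin}_u\ \tfrac12(u-\zeta)'\Theta^{-1}(u-\zeta)+\lambda\|u\|_1,\qquad \zeta\sim\mathcal N(\mu,\Sigma), \tag{3.2}$$

*tends to zero. If $\Omega=\sigma^2I$, then, up to $o(1)$ terms,*

$$\sigma^2(X_J'X_J)^{-1}\preceq\Sigma\preceq\sigma^2\Theta. \tag{3.3}$$

Expression (3.2) is the Knight–Fu law with Gram matrix $\Theta^{-1}$. In the classical case, where $J$ contains all the variables, $\mu=\beta$ and $\Sigma=\sigma^2\Theta$. In high dimension these identities can fail, while the form of the law is preserved. For $J=\{j\}$, the coefficient $\hat\beta_j$ is asymptotically a normal variable soft-thresholded at $\lambda\Theta$.

## 4. BOOTSTRAP VARIANCE ESTIMATION

Suppose now that $\Omega=\sigma^2I$, with $\sigma$ known. In case (i) of Theorem 2, take $J=\emptyset$. In case (ii), take a unit vector $a$ supported on $J$, and put $\tau^2=a_J'\Sigma a_J$. In both cases, write $z(y)=z_J(a)$.

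The proof of Theorem 2 gives

$$\tau^2=\sigma^2\int_0^1Q_0(\rho)\,d\rho+o(1),\qquad Q_0(\rho)=\mathbf E\,z(y)'z(y_\rho), \tag{4.1}$$

where $y_\rho$ is a copy of $y$ whose errors have correlation $\rho$ with those of $y$. The sandwich formula uses only $\rho=1$. To estimate the integral, we perturb the data twice and extrapolate in $\rho$. Perturbation by added noise goes back to Breiman (1992); see also Oliveira, Lei, and Tibshirani (2021). Extrapolation from added noise is the idea behind the method of Cook and Stefanski (1994).

Fix $\delta\in(0,1]$ and put $\rho_0=1/(1+\delta)$. Let $W$ and $\widetilde W$ be independent standard normal vectors, independent of $y$. For $t\in[0,1]$, set

$$y^*=y+\sigma\delta^{1/2}W,\qquad y_t^{**}=y+\sigma\delta^{1/2}\big\{tW+(1-t^2)^{1/2}\widetilde W\big\}.$$

These two samples have correlation $\rho=(1+\delta t)/(1+\delta)$, which ranges over $[\rho_0,1]$. Define

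$$\hat Q(\rho)=\mathbf E_*\,z(y^*)'z(y_t^{**}),$$

where $\mathbf E_*$ denotes expectation given $y$.

Let $\mathcal Q$ be the class of power series $\sum_{i\ge0}c_i\rho^i$ with $c_i\ge0$ and $\sum_ic_i\le K^2$. Let $\tilde Q$ be a measurable minimizer of $\int_{\rho_0}^1|Q-\hat Q|$ over $Q\in\mathcal Q$. This is a convex problem. The variance estimator is

$$\hat\tau_\delta^2=\sigma^2\int_0^1\tilde Q(\rho)\,d\rho.$$

Its accuracy depends on the instability measure

$$\Delta(\delta)=\big\{\mathbf E\|z(y^*)-z(y)\|^2\big\}^{1/2}.$$

**Theorem 3 (Variance Consistency).** *(i) Suppose that the assumptions of the relevant part of Theorem 2 hold both at error variance $\sigma^2$ and at error variance $(1+\delta)\sigma^2$. Then*

$$\limsup\ \mathbf E|\hat\tau_\delta^2-\tau^2|\le2K\sigma^2\limsup\ \Delta(\delta).$$

*(ii) Suppose that $X$ has full column rank and singular values in $[K^{-1},K]$, that $q\ge p$, and that $K^{-1}\le\sigma\le K$. Let $\Delta_j(\delta)$ correspond to $a=e_j$ and $J=\{j\}$. Then, for all $\beta$ and $\lambda$,*

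$$\frac1p\sum_{j=1}^p\Delta_j(\delta)^2\le C\delta^{1/3},$$

*where $C$ depends only on $K$.*

Suppose that the assumptions of (i) hold for all small $\delta$, and that

$$\lim_{\delta\to0}\limsup\ \Delta(\delta)=0.$$

Then $\hat\tau_\delta^2$ is consistent when $\delta\to0$ slowly enough. We claim no rate. By (ii), in a well-conditioned full-rank design, the instability is small for all but a small fraction of the coordinates.

*Remark 3.* In Theorem 2(i), $\tau$ is the asymptotic standard error of the Lasso contrast itself. In Theorem 2(ii) with $J=\{j\}$, the quantities $\hat\Theta$ and $\hat\tau_\delta$ estimate every parameter of (3.2) except the scalar $\mu$. We do not estimate $\mu$ consistently, so there is no conflict with the impossibility results of Leeb and Pötscher (2006).

## 5. AN EXAMPLE

Let $n>p$, with $p$ even and $p\to\infty$. Let $x_\perp,x_1,\dots,x_p$ be orthonormal, and use the regressors $x_1,\dots,x_p$ together with

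$$x_0=2^{-1/2}\Big(x_\perp+p^{-1/2}\sum_{k=1}^px_k\Big).$$

The singular values of this design lie in $[1/2,2]$. Take $\Omega=I$, $\beta_0=n^{1/2}$ and $\beta_k=(-1)^kb$, with $b$ and $\lambda$ fixed. Thus one coefficient is large and the others are of the order of their standard errors.

Let $\psi$ denote truncation to $[-\lambda,\lambda]$. For a standard normal $Z$, put

$$\nu_b=\mathbf P(|b+Z|<\lambda),\qquad v_b=\mathbf{Var}\,\psi(b+Z).$$

With $U=\hat\beta_0-\beta_0$, the conditions (1.3) give

$$2^{1/2}\lambda s_0=x_\perp'\epsilon-2^{-1/2}U+p^{-1/2}\sum_{k=1}^p\psi\big(\beta_k+x_k'\epsilon-(2p)^{-1/2}U\big).$$

The right side decreases in $U$ at rate at least $2^{-1/2}$. At $U=0$ it has mean zero and bounded variance. Hence $U=O_p(1)$, and $s_0=1$ with probability tending to one. Linearizing the sum in $U$ yields

$$U\ \xrightarrow{d}\ \mathcal N\Big(-\frac{2\lambda}{1+\nu_b},\ \frac{2(1+v_b)}{(1+\nu_b)^2}\Big). \tag{5.1}$$

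The sandwich variance converges to $2/(1+\nu_b)$. This is strictly too large, because the Gaussian Poincaré inequality is strict for $\psi$ and gives $v_b<\nu_b$.

The thresholding rule of Chatterjee and Lahiri (2011) sets all the small coefficients to zero with probability tending to one. Even with the true error law, the resulting bootstrap reproduces (5.1) with $b=0$. For large $\lambda$ and much larger $b$, its limiting variance is close to 1, whereas the true value is close to 2.

Theorems 2(i) and 3(i) both apply with $a=e_0$. On the event $0\in S$, we have $z=v/\|v\|^2$, where

$$v=2^{-1/2}\Big(x_\perp+p^{-1/2}\sum_{k\notin S}x_k\Big).$$

Thus $\max_k|a_k-x_k'z|=O(p^{-1/2})$ on that event, at either noise level. Inequality (6.11) below gives $\limsup\Delta(\delta)^2\le C\delta^{1/3}$. The estimator of Section 4 therefore recovers the variance in (5.1).

## 6. PROOFS

The letter $C$ denotes constants that depend only on $K$. We write $\circ$ for the componentwise product, $P_S$ for projection onto the span of $X_S$, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Derivatives are with respect to $y$ and are understood almost everywhere.

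Write $y=\mathbf Ey+\Omega^{1/2}Z$ and

$$y_\rho=\mathbf Ey+\Omega^{1/2}\big\{\rho Z+(1-\rho^2)^{1/2}\widetilde Z\big\},$$

where $Z$ and $\widetilde Z$ are independent standard normal vectors. We use the following standard facts about Lipschitz functions $f$ and $F$ of $y$:

$$(\mathbf E\nabla f)'\Omega(\mathbf E\nabla f)\le\mathbf{Var}f\le K^2\,\mathbf E\|\nabla f\|^2, \tag{6.1}$$

$$\mathbf E\big[f^2\log(f^2/\mathbf Ef^2)\big]\le2K^2\,\mathbf E\|\nabla f\|^2, \tag{6.2}$$

$$\mathbf{Cov}(f,F)=\int_0^1\mathbf E\,\nabla f(y)'\Omega\nabla F(y_\rho)\,d\rho. \tag{6.3}$$

Here (6.2) is the logarithmic Sobolev inequality (Gross 1975). We also use the following bound from Stein's method (S. Chatterjee 2009, sec. 5). If $\tau^2=\mathbf{Var}F>0$ and

$$\mathbf E[(F-\mathbf EF)\psi(F)]=\mathbf E[\Gamma\psi'(F)]$$

for all continuously differentiable $\psi$ with bounded derivative, then

$$\mathrm{TV}\big(\mathcal L(F),\mathcal N(\mathbf EF,\tau^2)\big)\le2\,\mathbf E|\Gamma-\tau^2|/\tau^2. \tag{6.4}$$

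Conditions (C.1) and (C.2) are assumed throughout. The vector $r$ is the projection of $y$ onto the convex set $\{v:\|X'v\|_\infty\le\lambda\}$, so both $r$ and $X\hat\beta$ are 1-Lipschitz in $y$ (Tibshirani and Taylor 2012). By (C.1), $\hat\beta$ is $K$-Lipschitz on $G$.

**Lemma 1.** *(i) Almost every $y\in G$ has a neighborhood on which $S$ is constant and*

$$\nabla\hat\beta_S=(X_S'X_S)^{-1}X_S',\qquad \nabla r=I-P_S.$$

*(ii) For all $y$, $k$ and $t>0$, the set $\{u:0<|\hat\beta_k(y+ux_k)|\le t\}$ has Lebesgue measure at most $2t$.*

*(iii) There are $C$-Lipschitz maps $g:\mathbb R^n\to[0,\infty)^p$ and $\chi:\mathbb R^n\to[0,1]^p$, each with at most $2q$ nonzero components at every point, such that $\chi_k=1$ whenever $g_k>0$. On $G$, $g_k=|\hat\beta_k|$ and $\operatorname{supp}\chi=A$.*

*Proof.* By (1.3), the set of $y$ with a given vector $\operatorname{sgn}(\hat\beta)$ is convex. The boundaries of these finitely many sets are null. Solving (1.3) in their interiors gives (i).

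If $\hat\beta_k(y)>0$ and $u>0$, then $\hat\beta(y)+ue_k$ satisfies (1.3) at $y+ux_k$. Hence two values of $u$ at which $\hat\beta_k\in(0,t]$ differ by less than $t$. Negative values are treated in the same way. This proves (ii).

For (iii), define

$$\omega_k=|\hat\beta_k|+(|x_k'r|-\lambda+1/K)_+.$$

The support of $\omega$ is $A$. By (C.1), $\omega$ is $2K$-Lipschitz on $G$. Kirszbraun's theorem gives a $2K$-Lipschitz extension $\bar\omega$ to $\mathbb R^n$.

For $v\in\mathbb R^p$, let $t(v)$ be $q^{-1/2}$ times the distance from $v$ to the set of vectors with at most $q$ nonzero components. Put $H(v)_k=(v_k-t(v))_+$. The squares of the entries outside the $q$ largest in absolute value sum to $q\,t(v)^2$. Hence $H(v)$ has at most $2q$ nonzero components. Consequently,

$$\|H(v)-H(\tilde v)\|\le\|v-\tilde v\|+(4q)^{1/2}|t(v)-t(\tilde v)|\le3\|v-\tilde v\|.$$

Also $H(\bar\omega)=\omega$ on $G$. The maps

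$$g_k=(H(\bar\omega)_k-1/K)_+,\qquad \chi_k=\min\{KH(\bar\omega)_k,1\}$$

have the stated properties. ∎

Until the proof of Theorem 3, we define $d_N$, $z_N$ and $\hat\theta_N$ at every $y$ by (2.1), with $T=N\cup\operatorname{supp}g$. Since $|T|\le3q$, the bounds $K$ and $K^2$ remain valid. The definitions change only outside $G$, so the moments in Theorem 1(ii) change by at most $C\pi^{1/2}$. Note that $z_N(a)$ is the unique vector in the span of $X_T$ that satisfies $X_T'z=a_T$.

**Lemma 2.** *If $f:\mathbb R^n\to\mathbb R^p$ is Lipschitz, with $\|f\|\le B_0$ and $\|\nabla f\|_F\le B_1$, then*

$$\mathbf E\sum_kf_k^2\,\mathbf 1(0<g_k\le t)\le Ct(B_0^2+B_0B_1)+B_0^2\pi.$$

*Proof.* Let $\phi$ be the standard normal density. For every Lipschitz $\psi:\mathbb R\to\mathbb R$,

$$\sup_u\phi(u)\psi(u)^2\le e^{1/2}\int(\psi^2+2|\psi\psi'|)\,\phi. \tag{6.5}$$

To see this for $u\ge0$, take $v\in[0,1]$ and bound $\psi(u)^2$ by $\psi(v)^2$ plus the integral of $2|\psi\psi'|$ between $u$ and $v$. On that interval, $\phi\ge e^{-1/2}\phi(u)$. Averaging over $v$ gives the bound, and the case $u<0$ is symmetric.

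Now condition on the component of $Z$ orthogonal to $\Omega^{-1/2}x_k$. The remaining standard normal coordinate moves $y$ along $x_k$, at a speed bounded above and below in terms of $K$. Lemma 1(ii) and (6.5) give

$$\mathbf E\big[f_k^2\,\mathbf 1(0<|\hat\beta_k|\le t)\big]\le Ct\,\mathbf E\big[f_k^2+|f_k|\,\|\nabla f_k\|\big]. \tag{6.6}$$

Sum over $k$ and apply the Cauchy–Schwarz inequality. Since $g_k=|\hat\beta_k|$ on $G$, and the complement of $G$ contributes at most $B_0^2\pi$, the lemma follows. ∎

The vector $z_N(a)$ jumps whenever the selected set changes. We next approximate it by a Lipschitz function, uniformly in the dimension and in $N$. For $|N|\le q$ and $h\in(0,1]$, let $w$ minimize

$$\|w\|^2+h^{-2}\sum_kg_k^2(a_k-x_k'w)^2\qquad\text{subject to }X_N'w=a_N. \tag{6.7}$$

Put $c=a-X'w$ and $f=\chi\circ c$. The vector $z=z_N(a)$ is feasible and makes the sum in (6.7) vanish. Hence the minimum is at most $K^2$, and $\|w\|\le K$.

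**Lemma 3.** *We have*

$$\|f\|\le C,\qquad \|\nabla f\|_F\le C/h,\qquad \|\nabla w\|_{\rm op}\le C\|f\|_\infty/h.$$

*Moreover, for $h<1$,*

$$\mathbf E\|z-w\|^2\le C\{\log(1/h)\}^{-1/3}+C\pi.$$

*Proof.* Let $\Pi$ be the projection onto the orthogonal complement of the span of $X_N$. Define

$$V=h^{-1}\Pi X\operatorname{diag}(g),\qquad R=(I+VV')^{-1}.$$

All feasible vectors have the same nonrandom component $(I-\Pi)z$. Also $a_k=x_k'z$ whenever $g_k>0$. The objective in (6.7) therefore equals $\|w\|^2+\|V'(z-w)\|^2$. Its minimizer satisfies

$$z-w=R\Pi z,\qquad \Pi w=h^{-2}\Pi X(g\circ g\circ c). \tag{6.8}$$

The minimizer is a smooth function of the vector $g$. Let a dot denote a directional derivative in $y$. Differentiating the second identity in (6.8), and using $\dot w=\Pi\dot w$, gives

$$(I+VV')\dot w=2h^{-1}V(c\circ\dot g).$$

Column $k$ of $V$ vanishes unless $g_k>0$, in which case $c_k=f_k$. Since $\|RV\|_{\rm op}\le1/2$, we obtain

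$$\|\dot w\|\le h^{-1}\|f\circ\dot g\|.$$

Thus $\|\nabla w\|_{\rm op}\le C\|f\|_\infty/h$ and $\|\nabla w\|_F\le C\|f\|/h$.

By (C.1), the restriction of $c$ to $\operatorname{supp}\chi$ has norm at most $1+K^2$. This bounds $\|f\|$. Next,

$$\dot f=c\circ\dot\chi-\chi\circ X'\dot w,$$

and $\dot\chi_k=0$ almost everywhere on $\{\chi_k=0\}$. Another application of (C.1) gives $\|\nabla f\|_F\le C/h$.

It remains to bound $D(h)=\mathbf E\|z-w\|^2$. By (6.8), $z-w$ lies in the span of $X_T$. Moreover, $X_T'(z-w)=c_T$ and $c_N=0$. Hence

$$\|z-w\|^2\le K^2\sum_{k:\,g_k>0}c_k^2.$$

Split this sum according to whether $g_k\le\kappa h$, where $\kappa>0$. Lemma 2 bounds the expectation of the first part by $C(\kappa+\pi)$. The second part is at most

$$(\kappa h)^{-2}\|g\circ c\|^2=\kappa^{-2}\|V'(z-w)\|^2.$$

Therefore

$$D(h)\le C(\kappa+\pi)+C\kappa^{-2}\,\mathbf E\|V'R\Pi z\|^2. \tag{6.9}$$

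The matrix $h^2VV'$ does not depend on $h$. Let $\ell_i$ be its eigenvalues, and let $b_i$ be the coordinates of $\Pi z$ in a corresponding orthonormal basis. Then

$$\|z-w\|^2=\sum_i\frac{b_i^2}{(1+\ell_i/h^2)^2},\qquad \|V'R\Pi z\|^2=\sum_i\frac{b_i^2\,\ell_i/h^2}{(1+\ell_i/h^2)^2}.$$

The first expression is nondecreasing in $h$. The integral of the second over $(0,\infty)$, with respect to $dh/h$, is at most $\sum_ib_i^2/2\le K^2/2$. Averaging (6.9) over bandwidths in $[h,1]$ with respect to this measure gives

$$D(h)\le C(\kappa+\pi)+\frac{C}{\kappa^2\log(1/h)}.$$

Take $\kappa=\{\log(1/h)\}^{-1/3}$. ∎

Call a vector-valued function $z(y)$ with $\|z\|\le K$ *$\gamma$-flat* if there is a Lipschitz function $w$ such that

$$\|w\|\le K,\qquad \mathbf E\|z-w\|^2\le\gamma^2,\qquad \mathbf E\|\nabla w\|_{\rm op}^2\le\gamma^2.$$

The next lemma is the main step. It shows that flatness can always be achieved by adding boundedly many variables.

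**Lemma 4.** *For every $\gamma>0$ and integer $\ell\ge1$, there is an integer $M=M(K,\gamma,\ell)$ with the following property. Suppose that $|N_0|+M\le q$ and $\pi\le1/M$. Given unit vectors $a^{(1)},\dots,a^{(\ell)}$, there is a nonrandom set $N\supset N_0$ such that*

*(i) $|N\setminus N_0|\le M$;*

*(ii) every $z_N(a^{(i)})$ is $\gamma$-flat;*

*(iii) $\mathbf P(k\in A)\ge1/M$ for every $k\in N\setminus N_0$.*

*Proof.* By Lemma 3, we can fix $h=h(K,\gamma)$ so that $\mathbf E\|z-w\|^2\le\gamma^2$ for every $a$ and every $N$ with $|N|\le q$, provided that $\pi$ is small enough. Let $\alpha\in(0,1)$ be a constant to be chosen below.

Start with $N=N_0$. As long as $\mathbf Ef_k^2>\alpha$ for some $k$ and some contrast $a^{(i)}$, add that $k$ to $N$. Such a $k$ is not already in $N$, because $c_N=0$.

Let $\mathcal E(N)$ be the sum, over the $\ell$ contrasts, of the expected minimum in (6.7). Then $0\le\mathcal E(N)\le\ell K^2$. Adding $k$ leaves the objective unchanged and imposes the further constraint $x_k'w=a_k$, so none of the minima decreases. For the contrast that triggered the addition, strong convexity shows that the minimum increases at every $y$ by at least

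$$\|w_{\rm new}-w\|^2\ge c_k^2/K^2\ge f_k^2/K^2.$$

Thus $\mathcal E$ increases by more than $\alpha/K^2$ at each step. The procedure stops after at most $\ell K^4/\alpha$ steps. Each added index satisfies

$$\alpha<\mathbf Ef_k^2\le C\,\mathbf P(\chi_k>0)\le C\{\mathbf P(k\in A)+\pi\}.$$

Parts (i) and (iii) follow when $M$ is large enough in terms of $K$, $\ell$ and $\alpha$.

At termination, $m_k=\mathbf Ef_k^2\le\alpha$ for every $k$ and every contrast. We use this bound on the individual means to control the random maximum $\|f\|_\infty$. For $m_k>0$, the variable $f_k^2\log(f_k^2/m_k)$ is always at least $-m_k$. On $\{f_k^2>\alpha^{1/2}\}$, it is at least $\tfrac12f_k^2\log(1/\alpha)$. Applying (6.2) and summing over $k$ gives

$$\tfrac12\log(1/\alpha)\ \mathbf E\sum_kf_k^2\,\mathbf 1(f_k^2>\alpha^{1/2})\le2K^2\,\mathbf E\|\nabla f\|_F^2+\mathbf E\|f\|^2\le C/h^2.$$

Consequently, by Lemma 3,

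$$\mathbf E\|\nabla w\|_{\rm op}^2\le\frac C{h^2}\,\mathbf E\|f\|_\infty^2\le\frac C{h^2}\Big\{\alpha^{1/2}+\frac1{h^2\log(1/\alpha)}\Big\}.$$

Choose $\alpha=\alpha(K,\gamma)$ so that the right side is at most $\gamma^2$. This proves (ii). ∎

**Lemma 5.** *If $z$ and $\tilde z$ are $\gamma$-flat, and $B$ is a nonrandom matrix with $\|B\|_{\rm op}\le K^2$, then for every $\rho\in[0,1]$,*

$$\mathbf{Var}\{z(y)'B\tilde z(y_\rho)\}\le C\gamma^2.$$

*Proof.* Replacing $z$ and $\tilde z$ by their Lipschitz approximations $w$ and $\tilde w$ changes the random variable by at most $C\gamma$ in $L^2$. The gradient of $w(y)'B\tilde w(y_\rho)$ with respect to $(Z,\widetilde Z)$ has norm at most

$$C\{\|\nabla w(y)\|_{\rm op}+\|\nabla\tilde w(y_\rho)\|_{\rm op}\}.$$

The Gaussian Poincaré inequality completes the proof. ∎

**Lemma 6.** *Let $|N|\le q$ and $\gamma\le1$. Let $\theta$ be nonrandom and supported on $N$, with $\|\theta\|\le K^2$. Suppose that $z=z_N(a)$ is $\gamma$-flat, that $\mathbf E\|\hat\theta_N(a)-\theta\|^2\le\gamma^2$, and that $\pi\le\gamma^2$.*

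*Then $\xi=a'\hat\beta+\theta'X'r$ is $(K+K^3)$-Lipschitz on $G$. Let $F$ be any extension to $\mathbb R^n$ with this Lipschitz constant, and put $\mu=\mathbf EF$ and $\tau^2=\mathbf{Var}F$. Then*

$$\mathbf E\|\nabla F-z\|^2\le C\gamma^2,\qquad \Big|\tau^2-\int_0^1\mathbf E\,z(y)'\Omega z(y_\rho)\,d\rho\Big|\le C\gamma, \tag{6.10}$$

*and*

$$\tau^2\,\mathrm{TV}\big(\mathcal L(\xi),\mathcal N(\mu,\tau^2)\big)\le C\gamma,\qquad \varrho\big(\mathcal L(\xi),\mathcal N(\mu,\tau^2)\big)\le C\gamma^{1/6}.$$

*Proof.* The Lipschitz bound follows from those for $\hat\beta$ and $r$. By Lemma 1(i), almost everywhere on $G$,

$$\nabla F=X_S(X_S'X_S)^{-1}a_S+(I-P_S)X\theta.$$

Since $X_S'z=a_S$, the first term equals $P_Sz$. Also $(I-P_S)z=(I-P_S)X\hat\theta_N(a)$. Hence

$$\nabla F-z=(I-P_S)X\{\theta-\hat\theta_N(a)\}$$

almost everywhere on $G$. Outside $G$, both $\nabla F$ and $z$ are bounded by $C$. This proves the first bound in (6.10).

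Define

$$\Gamma=\int_0^1\nabla F(y)'\Omega\nabla F(y_\rho)\,d\rho.$$

By (6.3), $\mathbf E\Gamma=\tau^2$, and $\Gamma$ satisfies the identity preceding (6.4). Replacing $\nabla F$ by $z$ changes $\Gamma$ by at most $C\gamma$ in $L^1$, which proves the second bound in (6.10). Lemma 5 then gives $\mathbf E|\Gamma-\tau^2|\le C\gamma$. The total variation bound follows from (6.4), because $\mathbf P(\xi\ne F)\le\pi$ and $\tau\le C$.

If $\tau^2\ge\gamma^{1/2}$, this also gives the Prohorov bound. Otherwise, Chebyshev's inequality puts both laws within Prohorov distance $C\gamma^{1/6}$ of the point mass at $\mu$. ∎

*Proof of Theorem 1.* Lemma 4 provides flatness, but we also need the entire vector of weights to be nearly nonrandom. Its length grows with the required accuracy, so we iterate the lemma.

Fix a small $\gamma>0$ and put $L=\lceil K^2/\gamma^2\rceil$. Let $N_0=\{j\}$ if $a=e_j$, and let $N_0=\emptyset$ otherwise. Given $N_i$, apply Lemma 4 to the vectors $a$ and $e_l$, $l\in N_i$, with accuracy

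$$\gamma_i=\gamma(1+|N_i|)^{-1/2}.$$

Call the resulting set $N_{i+1}$, and do this for $i=0,\dots,L$. The sizes of all these sets, and the requirements on $q$ and $\pi$, are bounded in terms of $K$ and $\gamma$. Choose $m$ to meet these bounds, with $m\ge\gamma^{-2}$.

Write $z^{(i)}=z_{N_i}(a)$ and $d^{(i)}=d_{N_i}(a)$. The vector $z^{(i)}$ is the projection of $z^{(i+1)}$ onto the span of the smaller model. Therefore

$$\sum_{i=1}^L\mathbf E\|z^{(i+1)}-z^{(i)}\|^2=\mathbf E\|z^{(L+1)}\|^2-\mathbf E\|z^{(1)}\|^2\le K^2.$$

For some $i\in\{1,\dots,L\}$, the corresponding term is at most $\gamma^2$. Fix this $i$ and put $N=N_i$. Then $z^{(i)}$ is $\gamma$-flat, and (C.1) gives

$$\mathbf E\|d^{(i+1)}-d^{(i)}\|^2\le K^2\gamma^2.$$

For $l\in N$, we have

$$d_l^{(i+1)}=z_{N_{i+1}}(e_l)'z^{(i+1)}.$$

Both factors are $\gamma_i$-flat. Lemma 5, with $\rho=1$, yields

$$\sum_{l\in N}\mathbf{Var}\,d_l^{(i+1)}\le C|N|\gamma_i^2\le C\gamma^2.$$

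Taking $\theta=\mathbf E\hat\theta_N(a)$, we conclude that $\|\theta\|\le K^2$ and

$$\mathbf E\|\hat\theta_N(a)-\theta\|^2\le C\gamma^2.$$

Lemma 6 now applies with $C\gamma$ in place of $\gamma$, and proves (i) once $\gamma$ is small enough. The remaining assertions of (ii) follow from Lemma 5, (6.10) and the inequality

$$\mathbf E\,z(y)'\Omega z(y_\rho)\le\mathbf E\,z'\Omega z.$$

If $a=e_j$, then $j\in N$ and $x_j'z=1$. By (6.1) and (6.10),

$$\tau\ge K^{-1}\|\mathbf E\nabla F\|\ge K^{-2}|x_j'\mathbf E\nabla F|\ge K^{-2}(1-C\gamma).$$

For small $\gamma$, this and the total variation bound in Lemma 6 prove (iii). ∎

*Proof of Corollary 1.* Here $y\sim\mathcal N(\beta_jx_j,\Omega)$, where $\Omega$ now denotes the covariance matrix of $y$. Apply the preceding proof with $a=e_j$ under $\beta_j=0$. This gives $\theta$, $F$, $\mu$ and $\tau$, with $1/(2K^2)\le\tau\le C$.

Under $\beta_j=0$, the law of $\xi$ is symmetric, because $\xi$ is an odd function of $y$. This law is within total variation distance $C\gamma$ of $\mathcal N(\mu,\tau^2)$. Hence $|\Phi(\mu/\tau)-1/2|\le C\gamma$, and so $|\mu|\le C\gamma$ for small $\gamma$.

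For $|u|\le K$, the likelihood ratio of $\mathcal N(ux_j,\Omega)$ with respect to $\mathcal N(0,\Omega)$ has second moment at most $e^{K^6}$. The Cauchy–Schwarz inequality and (6.10) give, for $y\sim\mathcal N(0,\Omega)$,

$$\mathbf P(y+ux_j\notin G)\le C\gamma,\qquad \mathbf E|x_j'\nabla F(y+ux_j)-1|\le C\gamma.$$

Integrating the second bound over $u$ gives

$$\mathbf E|F(y+\beta_jx_j)-F(y)-\beta_j|\le C\gamma.$$

Markov's inequality and the lower bound on $\tau$ now bound the supremum in the corollary by $C\gamma^{1/2}$. ∎

*Proof of Theorem 2.* We first show that if $|J|$ is bounded and $\mathcal I(a,J)\to0$, then for every $\gamma>0$, the vector $z_J(a)$ is eventually $2\gamma$-flat.

Apply Lemma 4 with $N_0=J$ and the single contrast $a$. The difference $z_N(a)-z_J(a)$ lies in the span of the larger model. Its inner products with the columns of that model vanish, except at $k\in N\setminus J$, where they equal $a_k-x_k'z_J(a)$. By (C.1), (3.1) and parts (i) and (iii) of Lemma 4,

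$$\mathbf E\|z_N(a)-z_J(a)\|^2\le K^2\sum_{k\in N\setminus J}\mathbf E\{a_k-x_k'z_J(a)\}^2\le K^2M^2\,\mathcal I(a,J)+CM\pi.$$

The right side tends to zero, which proves the claim. Part (i) now follows from Lemma 6, with $N=\emptyset$ and $\theta=0$.

For (ii), the entries of $\hat\Theta$ are $z_J(e_j)'z_J(e_l)$. By Lemma 5, their variances tend to zero. Put $\Theta=\mathbf E\hat\Theta$, whose eigenvalues lie in $[K^{-2},K^2]$.

The vector $\xi=\hat\beta_J+\Theta X_J'r$ is $(K+K^3)$-Lipschitz on $G$. Extend it to a map $F$ with the same constant, and let $\mu$ and $\Sigma$ be the mean and covariance of $F$. For every unit vector $a$ supported on $J$, linearity and the Cauchy–Schwarz inequality give

$$\mathcal I(a,J)\le\sum_{j\in J}\mathcal I(e_j,J)\to0.$$

Lemma 6 therefore applies to $a_J'F$, with $N=J$, $\theta_J=\Theta a_J$ and arbitrarily small $\gamma$. The matrices $\Sigma$ are bounded by (6.1). The Cramér–Wold device, applied along subsequences on which they converge, proves the joint normal approximation.

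By (1.3), $\Theta^{-1}(\xi-\hat\beta_J)=\lambda s_J$. This is the optimality condition for (3.2) with $\zeta=\xi$. The minimizer in (3.2) is 1-Lipschitz in $\zeta$ for the norm defined by $\Theta^{-1}$, and hence $K^2$-Lipschitz for the Euclidean norm. The approximation to the law of $\hat\beta_J$ follows.

Finally, let $\Omega=\sigma^2I$. Then (6.10) gives (4.1), and also the upper bound in (3.3), since $\mathbf E\|z_J(a)\|^2=a_J'\Theta a_J$. For the lower bound, use (6.1), (6.10) and $X_J'z_J(a)=a_J$ to obtain

$$a_J'\Sigma a_J\ge\sigma^2\|P_J\,\mathbf E\nabla(a_J'F)\|^2=\sigma^2a_J'(X_J'X_J)^{-1}a_J+o(1).\qquad ∎$$

*Proof of Theorem 3.* We return to the convention that $z=0$ outside $G$. Since $\pi\to0$ in part (i), this affects neither (4.1) nor the conclusion that $z$ is eventually $\gamma$-flat for every $\gamma>0$.

Let $Q_\delta$ be defined as $Q_0$, but at error variance $(1+\delta)\sigma^2$. Expanding $z$ in Hermite polynomials shows that $Q_\delta$ is a power series with nonnegative coefficients, whose sum is at most $K^2$. Thus $Q_\delta\in\mathcal Q$.

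Unconditionally, $(y^*,y_t^{**})$ is a pair with correlation $\rho$ at the inflated error variance. Flatness at that variance, Lemma 5 and Jensen's inequality imply

$$\sup_{\rho_0\le\rho\le1}\mathbf E|\hat Q(\rho)-Q_\delta(\rho)|\to0.$$

By the definition of $\tilde Q$,

$$\int_{\rho_0}^1|\tilde Q-Q_\delta|\le2\int_{\rho_0}^1|\hat Q-Q_\delta|\to0\qquad\text{in probability.}$$

Montel's theorem and dominated convergence show that $\mathcal Q$ is compact in $L^1[0,1]$. Two of its members that agree on $(\rho_0,1)$ are identical, by analyticity. Restriction to $[\rho_0,1]$ therefore has a uniformly continuous inverse on $\mathcal Q$. It follows that $\int_0^1|\tilde Q-Q_\delta|\to0$ in probability, and also in mean, by boundedness.

To compare $Q_\delta$ with $Q_0$, add to $(y,y_\rho)$ an independent pair of $\mathcal N(0,\delta\sigma^2I)$ vectors with correlation $\rho$. This coupling gives

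$$|Q_\delta(\rho)-Q_0(\rho)|\le2K\Delta(\delta).$$

Together with (4.1), this proves (i).

For (ii), let $B(S)$ be the matrix whose $j$th column $B_j(S)$ is $z_{\{j\}}(e_j)$ when the selected set is $S$. The columns with $j\in S$ form the matrix $X_S(X_S'X_S)^{-1}$. For $j\notin S$,

$$B_j(S)=\frac{(I-P_S)x_j}{\|(I-P_S)x_j\|^2},\qquad \|(I-P_S)x_j\|\ge1/K.$$

Hence $\|B(S)\|_{\rm op}\le C$. If $S\subset\tilde S$, the argument at the start of the proof of Theorem 2 gives

$$\|B(\tilde S)-B(S)\|_F^2\le K^2\sum_{k\in\tilde S\setminus S}\|B(S)'x_k\|^2\le C|\tilde S\setminus S|.$$

Let $\hat\beta^*$ and $S^*$ be computed from $y^*$. Comparing both $S$ and $S^*$ with their union, we obtain

$$\sum_j\Delta_j(\delta)^2\le C\,\mathbf E|S\triangle S^*|.$$

If $k\in S\triangle S^*$, then either one of $|\hat\beta_k|$ and $|\hat\beta_k^*|$ lies in $(0,t]$, or $|\hat\beta_k-\hat\beta_k^*|>t$. By (6.6) with $f_k=1$, applied at both noise levels, the first event has probability at most $Ct$. The Lasso depends on $y$ only through its projection onto the column space of $X$, so

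$$\mathbf E\|\hat\beta^*-\hat\beta\|^2\le K^2\sigma^2\delta p.$$

Taking $t=\delta^{1/3}$ gives

$$\mathbf E|S\triangle S^*|\le Cp\,(t+\delta/t^2)\le Cp\,\delta^{1/3}, \tag{6.11}$$

which proves (ii). ∎
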